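\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,enumitem}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{example}[definition]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\range}{ran}
\DeclareMathOperator{\Sp}{Sp}
\allowdisplaybreaks

\title{Approximate controllability of lossless port-Hamiltonian systems of two conservation laws by a moving interface}
\author{Claude}
\date{Autonomous unpublished manuscript}

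\begin{document}
\maketitle

\begin{abstract}
We consider two inhomogeneous systems of two conservation laws with diagonal $\cC^3$ energy densities and separated lossless boundary conditions. They are joined by a lossless interface, either reflecting or transmitting, whose motion is the only control. We determine all media for which this system is approximately controllable modulo static equilibria. Apart from three explicit exceptional classes, a single arbitrarily slow motion steers any finite family of independent states close to prescribed targets. The only constraints are that a reflecting interface keeps its two sides apart, and that Rankine--Hugoniot conditions preserve a symplectic form. In particular, a clamped string with constant tension and $\cC^3$ density is approximately controllable from every nonzero state by sliding one clamp if and only if its density is not of the form $(c_0+c_1z)^{-4}$.
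\end{abstract}

\section{Introduction}

A port-Hamiltonian system exchanges energy with its environment through pairs of conjugate variables, which are its natural inputs and outputs \cite{JZ}. Diagne and Maschke \cite{DM} showed that a moving interface between two systems of conservation laws carries such a pair: the velocity of the interface and the jump of the energy density across it. Kilian, Maschke, Mironchenko and Wirth developed the semigroup theory for a fixed interface in \cite{KMMWa}. In \cite{KMMWb} they proved Kato-stability of the frozen generators for a reflecting interface between media of equal impedance, and they proposed the velocity port as a subject for further work.

This paper asks what can be achieved through that port. The input is a single scalar function, it acts multiplicatively and at one point, and it changes the domain of the generator. In the simplest case it achieves little. A moving wall merely reparametrizes the wave profile in a uniform cavity \cite{Moore}, so that the range of the profile is invariant. We show that such behaviour is exceptional, and we list the exceptions.

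Multiplicative control of waves through a potential goes back to \cite{BMS}; see \cite{BPP} for recent global results. Control of waves by the shape of the domain is studied in \cite{Touboul} by linearization and discretization. For the Schr\"odinger equation, local controllability by the length of an interval is proved in \cite{Beauchard}, and global approximate controllability by slow deformations in dimension at least two in \cite{DJT}. The closest methods are those of \cite{CMSB,BCCS}, where transitions between eigenmodes are isolated by averaging and then combined by Lie brackets. We borrow this idea, and we use adiabatic motions \cite{Kato} as in \cite{DJT}. The results of \cite{CMSB,BCCS} concern unitary evolutions and assume a non-resonance condition. Here the evolution is not unitary, and the eigenfrequencies grow linearly, so that near-resonances abound. The main task is to derive enough non-resonance for \emph{every} medium outside an explicit list.

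\textbf{Contribution.}
We treat diagonal $\cC^3$ energy densities, separated lossless boundary conditions, and smooth subsonic motions of a reflecting or transmitting interface. Section~\ref{sec:model} introduces the model and its evolution family. Section~\ref{sec:main} states the main result, a necessary and sufficient condition for approximate controllability modulo equilibria. When it holds, we also identify the strong closure of the set of propagators. The result includes the reflecting interface of \cite{KMMWb} and transmitting interfaces without any jump of the impedance. Section~\ref{sec:spec} shows, with the help of inverse spectral theory, that only the exceptional media can sustain the relevant resonances at all interface positions. Section~\ref{sec:closure} turns this into controllability, and Section~\ref{sec:deg} treats the exceptions.

\textbf{Notation.}
We write $X=L^2([a,b],\R^2)$, with inner product $\langle\cdot,\cdot\rangle$. Real spaces are complexified when eigenvectors are used, and inner products are linear in the first argument. One-sided limits at $l$ are denoted by $f(l^\pm)$. The symplectic group of a finite-dimensional symplectic space $E$ is $\Sp(E)$. Closures of sets of operators refer to the strong operator topology.

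\section{Port-Hamiltonian Formulation}
\label{sec:model}

Let $\cQ^\pm=\diag(q_1^\pm,q_2^\pm)\in\cC^3([a,b],\R^{2\times2})$ be positive definite. The \emph{wave speeds} and \emph{impedances} are
\[
c^\pm=\sqrt{q_1^\pm q_2^\pm},\qquad Z^\pm=\sqrt{q_1^\pm/q_2^\pm}.
\]
For $l\in(a,b)$ let $\cQ_l$ be equal to $\cQ^-$ on $[a,l)$ and to $\cQ^+$ on $(l,b]$. The functions $c$ and $Z$ are glued in the same way. We study
\begin{equation}
\partial_t x=P_1\partial_z e\quad (z\neq l(t)),\qquad e=\cQ_{l(t)}x,\qquad P_1=\begin{bmatrix}0&-1\\-1&0\end{bmatrix}.
\label{eq:sys}
\end{equation}
At each of the points $a$ and $b$ we impose one of the conditions $e_1=0$ or $e_2=0$. Fix $\sigma\in\{0,1\}$ and put $\tilde e=e+\sigma\dot lP_1x$. The interface is either \emph{reflecting} or \emph{transmitting}:
\[
\text{(R)}\quad \tilde e_2(l^-)=\tilde e_2(l^+)=0,\qquad\qquad \text{(T)}\quad \tilde e(l^-)=\tilde e(l^+).
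\]
For $\sigma=0$ these are the relations $f_I=0$ and $e_I=0$ for the interface port of \cite{KMMWb}. In particular, (R) is the case $r=0$ studied there. The Hamiltonian $H=\int_a^b\mathcal H\,dz$, with $\mathcal H=\frac12x^\top\cQ_lx$, then obeys
\begin{equation}
\dot H=\dot l\,\big(\mathcal H(l^-)-\mathcal H(l^+)\big).
\label{eq:power}
\end{equation}
For $\sigma=1$ the fluxes are measured relative to the interface. Then (T) is the Rankine--Hugoniot condition, and (R) describes a moving clamp.

The \emph{chambers} of the system are $(a,l)$ and $(l,b)$ in case (R). In case (T) the only chamber is $(a,b)$. Let $J_l=P_1\frac{d}{dz}$ act on the functions that are $H^1$ on each chamber and satisfy the boundary conditions and, in case (R), $e_2(l^\pm)=0$. This operator is skew-adjoint on $X$ and has compact resolvent.

Fix an open interval $I$ with $\bar I\subset(a,b)$ and a number $\eta>0$ smaller than the minima of $c^-$ and $c^+$. Both $I$ and $\eta$ may be arbitrarily small. A motion $l\in\cC^\infty([0,\tau],I)$ is \emph{admissible} if $|\dot l|\le\eta$ and $l$ is constant near $0$ and near $\tau$. The duration $\tau$ is free.

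We fix the interface by the usual change of variables, see e.g.\ \cite{IL}. Choose $l_*\in I$. Let $\beta$ be the piecewise affine function with $\beta(a)=\beta(b)=0$ and $\beta(l_*)=1$, and let $\Phi(\zeta)=\zeta+(l-l_*)\beta(\zeta)$. Put $J=J_{l_*}$ and
\[
M(l,\dot l)=\Phi_\zeta\,\big(\cQ_l\circ\Phi+\dot l\beta P_1\big)^{-1},\qquad
w=\big(\cQ_l\circ\Phi+\sigma\dot l\beta P_1\big)(x\circ\Phi).
\]
The multiplication operator $M$ is symmetric, coercive and of class $\cC^3$ in $(l,\dot l)$. By the chain rule and $P_1^2=I_2$, system \eqref{eq:sys} with its boundary and interface conditions becomes
\begin{equation}
M\dot w+\sigma\dot Mw=Jw .
\label{eq:flat}
\end{equation}
We define solutions of \eqref{eq:sys} through \eqref{eq:flat}. The choice of $l_*$ is immaterial, since changing it amounts to a time-independent change of $\zeta$.

\begin{lemma}
\label{lem:wp}
For every admissible motion, \eqref{eq:flat} generates an evolution family of invertible operators $U(t,s)$. Data in $D(J)$ give classical solutions, that is, solutions in $\cC([0,\tau],D(J))\cap\cC^1([0,\tau],X)$. With respect to the norms $\langle M\cdot,\cdot\rangle^{1/2}$ at the times $s$ and $t$,
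\begin{equation}
\|U(t,s)\|\le\exp\Big(C\int_s^t|\dot l|+|\ddot l|\Big),
\label{eq:bound}
\end{equation}
where $C$ does not depend on the motion.
\end{lemma}

\begin{IEEEproof}
The operator $M^{-1}J$ is skew-adjoint for $\langle M\cdot,\cdot\rangle$, and this inner product is Lipschitz in $t$. Hence the family $M^{-1}(J-\sigma\dot M)$ is Kato-stable. It has the constant domain $D(J)$, on which it is strongly $\cC^1$. By \cite[Theorem~5.4.8]{Pazy}, such a family generates an evolution family with classical solutions for data in the domain. The same holds backward in time. Finally, \eqref{eq:bound} follows from $\frac{d}{dt}\langle Mw,w\rangle=(1-2\sigma)\langle\dot Mw,w\rangle$.
\end{IEEEproof}

If the same component of $e$ vanishes at both ends of a chamber, then the chamber carries static equilibria, in which the other component is constant. We discard them. Let $X_l=\range J_l$. This is the orthogonal complement of the equilibria for the energy inner product, and we denote the orthogonal projection onto it by $\Pi_l$. Without equilibria, $X_l=X$. The \emph{propagator} of an admissible motion is
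\[
\mathcal U_l\colon X_{l(0)}\to X_{l(\tau)},\qquad x(0)\mapsto\Pi_{l(\tau)}x(\tau).
\]
For $\sigma=0$ every $k\in\ker J$ solves \eqref{eq:flat}. For $\sigma=1$ the numbers $\langle Mw,k\rangle$, $k\in\ker J$, are conserved, so the projection is not needed. In both cases propagators are invertible, and concatenation of motions corresponds to composition.

For $\sigma=1$ the propagators preserve the bounded symplectic form
\[
\Omega(x,\tilde x)=\langle J_l^{-1}x,\tilde x\rangle,\qquad x,\tilde x\in X_l,
\]
where $J_l^{-1}x$ is any preimage. Indeed, $\Omega$ is unchanged by the substitution $x\mapsto\Phi_\zeta\,x\circ\Phi=Mw$. Along classical solutions,
$\frac{d}{dt}\langle J^{-1}Mw,M\tilde w\rangle=\langle w,M\tilde w\rangle-\langle Mw,\tilde w\rangle=0$.

\section{Controllability by the Interface Motion}
\label{sec:main}

The \emph{outer end} of a chamber is $b$ for the chamber $(l,b)$ and $a$ otherwise. Let $y\in[0,T]$ be the travel time from the outer end, so that $dy=|dz|/c$ and $T=T(l)$ is the travel time across the chamber.

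\begin{definition}
\label{def:deg}
A chamber is \emph{degenerate} if one of the following holds.
\begin{enumerate}[label=(D\arabic*),leftmargin=3em]
\item For every $l\in I$, the impedance $Z$ is constant on the chamber.
\item The interface is reflecting, the condition at the outer end is $e_2=0$, and for every $l\in I$ the function $\sqrt Z$ is affine in $y$ on the chamber.
\item The interface is transmitting and $\cQ^+=\cQ^-$ on $I$.
\end{enumerate}
\end{definition}

In acoustic terms, (D1) is a cylindrical duct and (D2) a conical one. In (D3) the interface is invisible.

\begin{theorem}
\label{thm:main}
Consider the system of Section~\ref{sec:model}, and let $l_0,l_1\in I$.
\begin{enumerate}[label=(\roman*)]
\item Suppose that no chamber is degenerate. Let $x_1,\dots,x_k\in X_{l_0}$ be linearly independent, each supported in one chamber. Let $x^{\rm f}_1,\dots,x^{\rm f}_k\in X_{l_1}$ be supported in the corresponding chambers. If $\sigma=1$, assume also that $\Omega(x_i,x_j)=\Omega(x^{\rm f}_i,x^{\rm f}_j)$ for all $i,j$. Then for every $\eps>0$ there is an admissible motion from $l_0$ to $l_1$ with
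\[
\|\mathcal U_lx_i-x^{\rm f}_i\|<\eps,\qquad i=1,\dots,k.
\]
\item Suppose that a chamber is degenerate. Let $x_0\in X_{l_0}$, with $\cQ_{l_0}x_0\in D(J_{l_0})$ if $\sigma=0$. As $l$ ranges over the admissible motions from $l_0$ to $l_1$, the restrictions of $\mathcal U_lx_0$ to this chamber are not dense in the corresponding part of $X_{l_1}$.
\end{enumerate}
\end{theorem}

In the non-degenerate case with $\sigma=0$, the closure of the propagators therefore consists of \emph{all} bounded operators $X_{l_0}\to X_{l_1}$ that respect the chambers. For $\sigma=1$ it consists of those that also preserve $\Omega$. Since $\Omega(x,x)=0$ and different chambers are $\Omega$-orthogonal, in both models every state in $X_{l_0}$ that is nonzero in each chamber has a dense reachable set. One cannot take $\eps=0$: by Lemma~\ref{lem:wp}, nonzero states stay nonzero and regular states stay regular.

The theorem is proved in Sections~\ref{sec:spec}--\ref{sec:deg}. It contains the following statement about a classical moving boundary problem.

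\begin{corollary}
\label{cor:string}
Let $\rho\in\cC^3([a,b])$ be positive, and consider
\[
\rho\,\xi_{tt}=\xi_{zz}\quad\text{on }(a,l(t)),\qquad \xi(a,t)=\xi(l(t),t)=0,
\]
with admissible motions from $l_0$ to $l_1$. If $\rho^{-1/4}$ is not affine on $[a,\sup I]$, then the reachable set of every nonzero state is dense in $H_0^1(a,l_1)\times L^2(a,l_1)$. Otherwise no reachable set is dense.
\end{corollary}

\begin{IEEEproof}
With $x=(-\xi_z,\rho\xi_t)$ and $\cQ^-=\diag(1,1/\rho)$, this is the left chamber for (R), $\sigma=1$ and $e_2(a)=0$. Its part of $X_l$ is given by $\int_a^l\xi_z\,dz=0$, and so corresponds to $H^1_0\times L^2$. Here $Z=\sqrt\rho$ and $\frac{d}{dy}\sqrt Z=-\frac{d}{dz}\rho^{-1/4}$. Apply Theorem~\ref{thm:main} with any non-degenerate right chamber.
\end{IEEEproof}

The exceptional densities $(c_0+c_1z)^{-4}$ are those of Borg's strings, whose Dirichlet spectrum is that of a uniform string \cite{Borg}.

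\section{Resonances of the Frozen Systems}
\label{sec:spec}

Fix $l\in I$ and a chamber. In this section primes denote $d/dy$. Write $e=(u,\pm\ii v)$, with the minus sign if $y$ is measured from $b$. The eigenvalue equation $J_le=\ii\omega\cQ_l^{-1}e$ becomes
\begin{equation}
u'=\omega Zv,\qquad v'=-\omega u/Z .
\label{eq:uv}
\end{equation}
For real $\omega$ and real solutions, the Pr\"ufer angle $\vartheta=\arg(\sqrt Zv+\ii u/\sqrt Z)$ satisfies
\begin{equation}
\vartheta'=\omega+\gamma\sin2\vartheta,\qquad\gamma=-\frac{Z'}{2Z},\qquad\vartheta(0)=\alpha\in\{0,\tfrac\pi2\}.
\label{eq:pruefer}
\end{equation}
At a transmitting interface it jumps from $\vartheta_*:=\vartheta(l^-)$ to $\vartheta_*+h(\vartheta_*)$. Here $\mathrm{id}+h$ is the increasing diffeomorphism of $\R$ that fixes the points of $\frac\pi2\Z$ and multiplies the tangent by $Z^-(l)/Z^+(l)$. The function $h$ is odd and $\pi$-periodic. In case (R) we put $h=0$.

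The total increment $\vartheta(T)-\alpha$ is an odd function of $\omega$ with positive derivative, and it maps $\R$ onto $\R$. The eigenvalues $\ii\omega_p(l)$ of the chamber are therefore simple and are given by $\vartheta(T)-\alpha=p\pi$. Here $p\in\Z$ if the two end conditions agree, and $p\in\Z+\frac12$ otherwise. An \emph{index} is such a number $p\neq0$ together with its chamber. We have $\omega_{-p}=-\omega_p$. We choose eigenfunctions $\phi_p=(u_p,\pm\ii v_p)$, with $u_p,v_p$ real, such that $\langle\cQ_l^{-1}\phi_p,\phi_p\rangle=1$ and $\phi_{-p}=\overline{\phi_p}$.

Insert $1=(\vartheta'-\gamma\sin2\vartheta)/\omega$ and integrate by parts, and then repeat this for the remaining oscillatory integrals. On any interval on one side of the interface we obtain, uniformly in $l$,
\begin{equation}
\int_{y_1}^{y_2}\gamma\sin2\vartheta\,dy=-\frac1{2\omega}\Big(\big[\gamma\cos2\vartheta\big]_{y_1}^{y_2}+\int_{y_1}^{y_2}\gamma^2\,dy\Big)+O(\omega^{-2}).
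\label{eq:osc}
\end{equation}
The deviation from an equally spaced spectrum is
\begin{equation}
r_p(l):=\omega_p(l)T(l)-p\pi=-h(\vartheta_*)-\int_0^T\gamma\sin2\vartheta\,dy .
\label{eq:r}
\end{equation}
It is odd in $p$ and uniformly bounded, and it is $O(1/p)$ if $h=0$.

In case (T) let $s(l)\in(0,1)$ be the fraction of the travel time $T$ spent in $(a,l)$. Then $ds/dl>0$. By \eqref{eq:pruefer}--\eqref{eq:r}, the $p$-th eigenfunction has $\vartheta_*=\alpha+s\,(p\pi-h(\vartheta_*))+O(1/p)$. Thus
\begin{equation}
\vartheta_*=\Psi^{-1}(\alpha+\pi ps)+O(1/p),\qquad\Psi=\mathrm{id}+sh .
\label{eq:angle}
\end{equation}
The map $\Psi$ has slope at least $1-s$, fixes the points of $\frac\pi2\Z$, and commutes with translation by $\pi$.

On either side of the interface, $\psi=\sqrt Zv$ solves
\begin{equation}
-\psi''+V\psi=\omega^2\psi,\qquad V=(\sqrt Z)''/\sqrt Z\in\cC^1 .
\label{eq:SL}
\end{equation}
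The condition $e_1=0$ at the outer end becomes $\psi'(0)=\kappa\psi(0)$ with $\kappa=-\gamma(0)$. The condition $e_2=0$ becomes $\psi(0)=0$, and in this case we put $\kappa=0$. We use the Borg--Marchenko uniqueness theorem \cite{Borg}, \cite[Section~1.4]{FY} in the following form.

\smallskip
\noindent(BM) \emph{Let $V$ be real and continuous on $[0,y_0]$. If $\psi'(y_0)/\psi(y_0)$ is the same meromorphic function of $\omega^2$ as for $V=0$, $\kappa=0$ and the same type of condition at $0$, then $V=0$ on $[0,y_0]$ and $\kappa=0$.}
\smallskip

Finally, the interface couples two modes through the polarized jump of the energy density,
\begin{equation}
B_{mk}=\big(\overline{\phi_m}^\top\cQ_l^{-1}\phi_k\big)(l^-)-\big(\overline{\phi_m}^\top\cQ_l^{-1}\phi_k\big)(l^+).
\label{eq:B}
\end{equation}
These numbers are real and symmetric in $m,k$. They vanish if $m$ and $k$ belong to different chambers.

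\begin{proposition}
\label{prop:nonres}
Suppose that no chamber is degenerate. Then there is $l_*\in I$ with the following property. For every chamber and every $N_0>0$ there is an index $n>N_0$ of that chamber such that, for all its indices $j$ with $|j|\le N_0$:
\begin{enumerate}[label=(\alph*)]
\item $B_{nj}\neq0$ at $l=l_*$;
\item if $m,k$ belong to a common chamber and $\omega_n-\omega_j=\omega_m-\omega_k$ on all of $I$, then $(m,k)=(n,j)$ or $(m,k)=(-j,-n)$.
\end{enumerate}
\end{proposition}

\begin{IEEEproof}
We show that (a) holds for infinitely many $n>0$, and that (b) holds for all large $n$.

\emph{Step 1: the couplings.}
In case (R) every $v_p$ vanishes at the interface, so $u_p$ does not. Hence (a) holds for all $n$ and any $l_*$.

Consider (T). If $u_jv_j$ vanishes at the interface $l$, then $|\omega_j(l)|$ is an eigenfrequency of both $(a,l)$ and $(l,b)$, with the corresponding end condition at $l$. For $\omega>0$ the polar angle of $(v,u)$ is strictly increasing in $y$ and in $\omega$. Hence the positive eigenfrequencies of $(a,l)$ decrease strictly with $l$, and those of $(l,b)$ increase strictly. So this coincidence occurs for only countably many $l$. We can thus choose $l_*$ such that $\cQ^+(l_*)\neq\cQ^-(l_*)$, $s(l_*)$ is irrational, and $u_jv_j\ne0$ at the interface for all $j$. Then
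\[
B_{nj}=\Big(\frac1{q_1^-}-\frac1{q_1^+}\Big)u_ju_n+\Big(\frac1{q_2^-}-\frac1{q_2^+}\Big)v_jv_n
\]
vanishes for only one value modulo $\pi$ of the angle $\vartheta_*$ of $\phi_n$. By \eqref{eq:angle}, these angles accumulate at every point modulo $\pi$ as $n\to\infty$. Infinitely many of them therefore avoid the finitely many excluded values.

\emph{Step 2: reduction of (b).}
Fix $j$. Suppose first that $m,k$ belong to the other chamber, with travel time $\tilde T$. By \eqref{eq:r}, the function $(n-j)\tilde T/T-(m-k)$ is bounded on $I$ independently of the indices. Since $\tilde T/T$ is not constant, $n$ is bounded.

Now let all indices belong to one chamber, and suppose that (b) fails along a sequence $n\to\infty$. Put $(p_1,\dots,p_4)=(n,-j,-m,k)$, so that $\sum\omega_{p_i}=0$ on $I$. If two of the $p_i$ had sum zero, so would the other two. For $n\ne j$ this gives one of the pairs allowed in (b). Hence
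\begin{equation}
\text{no two of the $p_i$ have sum zero.}
\label{eq:nopair}
\end{equation}
By \eqref{eq:r}, the integer $\sum p_i=-\frac1\pi\sum r_{p_i}$ is bounded. Pass to a subsequence along which it is constant and each $p_i$ is either constant or tends to $+\infty$ or $-\infty$. Let $\Sigma$ be the set of $i$ for which $p_i$ diverges. Then $\sum_{i\in\Sigma}p_i$ is constant, so $\Sigma$ has two or three elements. Moreover,
\begin{equation}
\sum_{i\in\Sigma}r_{p_i}=f\quad\text{on }I,
\label{eq:rel}
\end{equation}
where the bounded function $f$ does not change along the sequence. If $h=0$ for all $l\in I$, then passing to the limit gives $f=0$. Let $N=\min_{i\in\Sigma}|p_i|$. We derive a contradiction in each of three cases.

\emph{Step 3: case (T), with $Z$ or $\gamma$ jumping at some $l\in I$.}
We claim that there are a compact interval $K\subset I$ and $\nu\in\{0,1\}$ such that
\begin{equation}
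r_p(l)=p^{-\nu}\big(G(\alpha+\pi ps,l)+o(1)\big),\qquad p\to+\infty,
\label{eq:G}
\end{equation}
uniformly on $K$. Here $G$ is continuous and $\pi$-periodic in its first argument, and $G_1(l)=\frac1\pi\int_0^\pi G(t,l)\ee^{-2\ii t}dt$ has no zero on $K$.

If $Z^+\neq Z^-$ somewhere in $I$, choose $K$ on which this holds. By \eqref{eq:r} and \eqref{eq:angle} we can take $\nu=0$ and $G=-h\circ\Psi^{-1}$. Off $\frac\pi2\Z$, the product $h(t)\sin2t$ has a fixed strict sign. The same is then true of $G(t,l)\sin2t$, so $G_1\neq0$. Otherwise $h=0$ on $I$, and we choose $K$ on which $\gamma$ jumps. By \eqref{eq:osc}--\eqref{eq:angle} we can take $\nu=1$ and
\[
G(t,l)=G_0(l)-\frac{T(l)}{2\pi}\big(\gamma(l^+)-\gamma(l^-)\big)\cos2t
\]
with a continuous $G_0$. This proves the claim.

Pass to a subsequence along which each $|p_i|-N$, $i\in\Sigma$, either equals a constant $d_i$ or diverges. Use $s$ as the variable on $K$, multiply \eqref{eq:rel} by $N^\nu\ee^{-2\ii(\alpha+\pi Ns)}$, and take weak limits in $L^2(ds)$. The right side tends to zero, because $f=0$ if $\nu=1$. On the left, approximate $G$ uniformly by its Fej\'er sums. The $q$-th harmonic of the $i$-th term oscillates like $\ee^{2\pi\ii(q|p_i|-N)s}$. This frequency diverges unless $q=1$ and $|p_i|-N=d_i$. The Riemann--Lebesgue lemma gives
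\[
G_1\sum_{i:\ |p_i|-N=d_i}\sgn(p_i)\,\ee^{2\pi\ii d_is}=0\quad\text{on }K.
\]
Distinct exponentials are linearly independent, so the terms with $d_i=0$ cancel each other. Hence both $N$ and $-N$ occur among the $p_i$, contrary to \eqref{eq:nopair}.

\emph{Step 4: case (R), with $V\neq0$ somewhere in $I$.}
Fix $l\in I$ such that $a_0:=\kappa+\frac12\int_0^TV\,dy\neq0$. For $\omega>0$, the angle $\theta=\arg(\psi'+\ii\omega\psi)$ satisfies
\begin{equation}
\theta'=\omega-\frac{V}{2\omega}(1-\cos2\theta),\qquad\theta(0)=\frac\pi2-\alpha-\frac\kappa\omega+O(\omega^{-3}).
\label{eq:theta}
\end{equation}
At an eigenvalue $\theta(T)\in\pi\Z$, so $\sin2\theta=O(1/\omega)$ at both ends. Integration by parts and the Riemann--Lebesgue lemma for $V'$ give $\int_0^TV\cos2\theta\,dy=o(1/\omega)$. Since $r_p\to0$, it follows that
\[
r_p=\frac{a_0T}{\pi p}+o(p^{-2}).
\]
Now \eqref{eq:rel} with $f=0$ yields $\sum_{i\in\Sigma}1/p_i=o(N^{-2})$. If $\Sigma$ has two elements, their indices have a constant sum $d\neq0$, and $|\sum_{i\in\Sigma}1/p_i|\sim|d|N^{-2}$. If it has three, two indices have the same sign and the third is minus their sum up to a constant. Then $|\sum_{i\in\Sigma}1/p_i|\ge1/N$ for large $N$. Both cases are contradictory.

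\emph{Step 5: the remaining cases.}
In case (R) we now have $V=0$ on $I$, and we let $K\subset I$ be any compact interval. In case (T) neither $Z$ nor $\gamma=-cZ_z/(2Z)$ jumps at any $l\in I$. Since (D3) fails, there is a compact interval $K\subset I$ on which $c^+\ne c^-$, and then $Z$ is constant on $K$. In both cases $f=0$ and $T$ is strictly monotone on $K$. Moving $l$ within $K$ only changes the length of a free segment, on which $V=0$, respectively $\gamma=0$.

We define a phase shift $\delta(\omega)$ that does not depend on $l\in K$. In case (T) let $\delta=\delta_-+\delta_+$. Here $\delta_-$ and $\delta_+$ are the integrals of $\gamma\sin2\vartheta$ over the parts to the left and to the right of $K$, for the solutions satisfying the boundary condition at $a$ and at $b$, respectively. In case (R) define $\delta$ by $\theta=\frac\pi2-\alpha+\omega y+\delta(\omega)$ on the free segment. The function $\delta$ is real-analytic on $(0,\infty)$ and tends to $0$ at infinity. It extends analytically across $0$; in case (R) this holds because $\psi'+\ii\omega\psi$ is a power of $\omega$ times an entire function that is nonzero at $0$. By the eigenvalue condition and continuity,
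\begin{equation}
\omega_pT+\delta(\omega_p)\quad\text{does not depend on }T\qquad(p>0).
\label{eq:delta}
\end{equation}

We claim that $\delta=0$. If $\Sigma$ has three elements, then $f=0$ means that $r_j$ is constant. Thus $\omega_{|j|}T$ is constant, and $\omega_{|j|}$ sweeps out an interval. By \eqref{eq:delta}, $\delta$ is constant on this interval. By analyticity and the limit at infinity, $\delta=0$.

If $\Sigma$ has two elements, then $r_p=r_q$ on $K$ for two distinct large positive indices. By \eqref{eq:delta}, $\delta(\omega_p)-\delta(\omega_q)$ is constant. Now lengthen the free segment and let $T\to\infty$. The frequencies $\omega_p,\omega_q$ remain positive. In case (T) this follows from \eqref{eq:pruefer}. In case (R) we continue \eqref{eq:SL} with $V=0$. Its solution for $\omega=0$ is $\sqrt Z$ or $\sqrt Z\int_0^yZ^{-1}$ on the original chamber and is affine afterwards. It has at most one zero in $(0,\infty)$, so by Sturm's oscillation theorem only the lowest eigenvalue can fail to be positive.

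Being simple, $\omega_p$ and $\omega_q$ are distinct and real-analytic in $T$. They satisfy \eqref{eq:delta} for all larger $T$, and so tend to $0$. The constant $\delta(\omega_p)-\delta(\omega_q)$ is therefore zero. Hence $\delta$ is not injective on any interval $(0,\eps)$. As $\delta$ is analytic at $0$, it is constant, and again $\delta=0$.

In case (R), $\delta=0$ is the hypothesis of (BM) at a point of $K$. Therefore $V=0$ on the chamber for every $l\in I$, and $\kappa=0$. This is (D2) if the outer condition is $e_2=0$, and (D1) if it is $e_1=0$.

In case (T) we first separate the two sides. Solve \eqref{eq:uv} from each of the ends $a$ and $b$, with real initial data that satisfy the boundary condition and do not depend on $\omega$. Let $E_\pm(\omega)$ be the value of $\sqrt Zv+\ii u/\sqrt Z$ at the nearest end point of $K$, reached after the travel time $y_\pm$. These are entire functions of exponential type. For real $\omega$ their arguments are $\omega y_\pm+\delta_\pm(\omega)$ up to constants. At a zero of $E_\pm$ we have $\operatorname{Im}(u\bar v)=Z|v|^2>0$. Since
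\[
\big(\operatorname{Im}u\bar v\big)'=\operatorname{Im}\omega\,\big(Z|v|^2+|u|^2/Z\big),
\]
all zeros lie in the open upper half-plane. As $\delta=0$, a constant multiple of $E_-E_+\ee^{-\ii\omega(y_-+y_+)}$ is real on $\R$, so its zeros are symmetric under conjugation. Thus $E_\pm$ have no zeros, and by Hadamard's theorem they are exponentials of affine functions. Hence $\delta_\pm$ are affine, and $\delta_\pm=0$ by \eqref{eq:osc}. Since $\gamma=0$ on $K$, (BM) applies on both sides. It shows that $\sqrt Z$ is affine in $y$ there, and its slope at $K$ is zero. So $Z$ is constant on $[a,b]$. Because $Z^+=Z^-$ on $I$, this holds for every $l\in I$, which is (D1).

In both cases the chamber is degenerate, contrary to the assumption.
\end{IEEEproof}

\section{The Closure of the Set of Propagators}
\label{sec:closure}

Assume that no chamber is degenerate, and take $l_*$ from Proposition~\ref{prop:nonres} as the reference position in \eqref{eq:flat}. Put $M_*=\cQ_{l_*}^{-1}$ and $A=M_*^{-1}J$. We work with the variable $w$ in the space $W=\cQ_{l_*}X_{l_*}$, equipped with $\langle M_*\cdot,\cdot\rangle$. Unless an argument is shown, $\omega_p$, $\phi_p$ and $B_{mk}$ are taken at $l_*$. The $\phi_p$ form an orthonormal basis of $W$.

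Let $\cG$ be the closure of the set of propagators of admissible motions from $l_*$ to $l_*$. Multiplication is separately continuous in the strong topology, so $\cG$ is a semigroup.

The diagonal operators $g\phi_p=g_p\phi_p$ with $|g_p|=1$ and $g_{-p}=\overline{g_p}$ form a compact group. Let $\Gamma$ be its intersection with $\cG$. It contains $\ee^{tA}$ for $t>0$. A nonempty closed subsemigroup of a compact group is a subgroup, so $\Gamma$ is a compact group. The next lemma explains why only resonances that hold on all of $I$ matter.

\begin{lemma}
\label{lem:adiabatic}
If $g_{p_1}g_{p_2}g_{p_3}g_{p_4}=1$ for all $g\in\Gamma$, then $\sum_i\omega_{p_i}(l)=0$ for all $l\in I$.
\end{lemma}

\begin{IEEEproof}
Fix an index $p$ and work on its chamber. The eigenvalue $\ii\omega_p(l)$ of $M(l,0)^{-1}J$ is simple. So it is of class $\cC^3$ in $l$ and has a $\cC^3$ eigenvector $\phi(l)\in D(J)$ with $\phi(l_*)=\phi_p$. With $M$ and its partial derivatives evaluated at $(l,0)$, put
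\[
F(l)=M\partial_l\phi+\ii\omega_p(l)\,\partial_2M\phi+\sigma\,\partial_1M\phi .
\]
After multiplying $\phi$ by a nonvanishing scalar function, which solves a linear differential equation in $l$ and equals $1$ at $l_*$, we have $\langle F,\phi\rangle=0$. The operator $\ii\omega_p(l)M-J$ is skew-adjoint and has range $\phi^\perp$. Hence $(\ii\omega_p(l)M-J)\chi=-F$ has a $\cC^1$ solution $\chi(l)\in D(J)$. Substitution shows that
\[
\exp\Big(\ii\int_0^t\omega_p(l)\Big)\big(\phi(l)+\dot l\,\chi(l)\big)
\]
solves \eqref{eq:flat} up to a residual of norm $O(\dot l^2+|\ddot l|)$.

Let $\lambda\in\cC^\infty([0,1],I)$ equal $l_*$ near $0$ and $1$, and let $l(t)=\lambda(\eps t)$. This motion is admissible for small $\eps>0$, and its evolution family is bounded uniformly in $\eps$ by \eqref{eq:bound}. Duhamel's formula gives
\begin{equation}
\mathcal U_l\phi_p=\exp\Big(\frac{\ii}{\eps}\int_0^1\omega_p(\lambda)\Big)\phi_p+O(\eps)\qquad\text{for each fixed }p.
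\label{eq:adiabatic}
\end{equation}
If $\sum_i\omega_{p_i}$ does not vanish identically, choose $\lambda$ with $\Lambda:=\int_0^1\sum_i\omega_{p_i}(\lambda)\ne0$. Let $\eps\to0$ through values with $\ee^{\ii\Lambda/\eps}=-1$. Along a subsequence all phases in \eqref{eq:adiabatic} converge. The propagators then converge strongly to some $g\in\Gamma$ with $g_{p_1}g_{p_2}g_{p_3}g_{p_4}=-1$.
\end{IEEEproof}

Next we consider small motions. For $\mu\in\cC_c^\infty((0,1),\R)$ and small real $\eps$, let $l=l_*+\eps\mu$ on $[0,1]$ and put
\[
S(\eps)=\ee^{-A}\,\mathcal U_l\in\cG,\qquad\hat\mu(\Delta)=\int_0^1\ee^{-\ii\Delta t}\mu(t)\,dt.
\]

\begin{lemma}
\label{lem:kick}
There is $C=C(\mu)$ with $\|S(\eps)\|\le\ee^{C|\eps|}$. For every index $k$ we have $S(\eps)\phi_k=\phi_k+\eps Y\phi_k+o(\eps)$ in $W$, where $Y\phi_k=\sum_mY_{mk}\phi_m$ and
\begin{equation}
Y_{mk}=-\ii\,\omega_k^{1-\sigma}\omega_m^{\sigma}\,\hat\mu(\omega_m-\omega_k)\,B_{mk}.
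\label{eq:Y}
\end{equation}
\end{lemma}

\begin{IEEEproof}
The bound is \eqref{eq:bound}. In $\cC^1$ with respect to $t$ we have $M=M_*+\eps M_1+O(\eps^2)$, where $M_1=\mu\,\partial_1M+\dot\mu\,\partial_2M$. On each side of $l_*$,
\[
\partial_1M=(\beta M_*)_z,\qquad\partial_2M=-\beta M_*P_1M_* .
\]
Duhamel's formula, applied to $\ee^{\ii\omega_kt}\phi_k$, gives
\[
U(1,0)\phi_k=\ee^{\ii\omega_k}\phi_k-\eps\int_0^1U(1,t)M_*^{-1}\big(\ii\omega_kM_1+\sigma\dot M_1\big)\ee^{\ii\omega_kt}\phi_k\,dt+O(\eps^2).
\]
The same formula holds on $[t,1]$ for all eigenvectors of $A$. Together with \eqref{eq:bound} it shows that $U(1,t)\to\ee^{(1-t)A}$ strongly as $\eps\to0$. This proves the expansion. With $\Delta=\omega_m-\omega_k$, integration by parts in $t$ yields
\[
Y_{mk}=-\ii(\omega_k+\sigma\Delta)\,\hat\mu(\Delta)\,\big\langle(\partial_1M+\ii\Delta\,\partial_2M)\phi_k,\phi_m\big\rangle .
\]
Since $(\phi_p)_z=\ii\omega_pP_1M_*\phi_p$, integration by parts in $z$ gives
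\[
\langle(\beta M_*)_z\phi_k,\phi_m\rangle=B_{mk}+\ii\Delta\,\langle\beta M_*P_1M_*\phi_k,\phi_m\rangle .
\]
The last term cancels the contribution of $\partial_2M$, and \eqref{eq:Y} follows.
\end{IEEEproof}

The operator $Y$ may have infinitely many nonzero entries. Averaging over $\Gamma$ removes all but four of them.

\begin{lemma}
\label{lem:average}
Let $n$ and $j$ be as in Proposition~\ref{prop:nonres}. Let $\tilde Y$ be obtained from $Y$ by keeping only the entries $(n,j)$, $(j,n)$, $(-n,-j)$ and $(-j,-n)$. Then $\ee^{t\tilde Y}\in\cG$ for all $t\in\R$.
\end{lemma}

\begin{IEEEproof}
The entries of $g^{-1}Yg$ are $\overline{g_m}g_kY_{mk}$. A character of $\Gamma$ has Haar integral $1$ if it is trivial and $0$ otherwise. Lemma~\ref{lem:adiabatic} and Proposition~\ref{prop:nonres}(b) therefore give
\[
\int_\Gamma2\operatorname{Re}(g_n\overline{g_j})\;g^{-1}Yg\,\phi_k\,dg=\tilde Y\phi_k\qquad\text{for every index }k.
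\]
Let $E$ be spanned by the $\phi_p$ of all chambers with $|p|\le N$, where $N\ge n$. It is invariant under $\Gamma$ and $\tilde Y$. The integrand above is continuous in $g$ with values in $W$. Approximating the integral by a finite sum, we find $g^{(1)},\dots,g^{(d)}\in\Gamma$ and real numbers $t_i$ with $\sum|t_i|\le2$ such that
\[
\Big\|\Big(\sum_it_i\,(g^{(i)})^{-1}Yg^{(i)}-\tilde Y\Big)\Big|_E\Big\|\le\frac1N .
\]
Put $\tilde S(\eps)=\prod_i(g^{(i)})^{-1}S(t_i\eps)g^{(i)}\in\cG$. Then $\|\tilde S(\eps)\|\le\ee^{2C|\eps|}$, with $C$ independent of $N$. By Lemma~\ref{lem:kick}, each factor tends strongly to the identity and is differentiable at $\eps=0$ on $E$. Telescoping the product gives $\|(\tilde S(\eps)-\ee^{\eps\tilde Y})|_E\|\le2|\eps|/N$ for small $|\eps|$.

Take $\eps=t/q$ with a large integer $q$, and use
\[
\tilde S(\eps)^q-\ee^{t\tilde Y}=\sum_{i=0}^{q-1}\tilde S(\eps)^{q-1-i}\big(\tilde S(\eps)-\ee^{\eps\tilde Y}\big)\ee^{i\eps\tilde Y}.
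\]
We obtain an element of $\cG$ of norm at most $\ee^{2C|t|}$ whose restriction to $E$ differs from that of $\ee^{t\tilde Y}$ by at most $2|t|\,\ee^{(2C+\|\tilde Y\|)|t|}/N$. As $N\to\infty$, these uniformly bounded operators converge strongly to $\ee^{t\tilde Y}$.
\end{IEEEproof}

For $p>0$ let $W_p$ be the real plane spanned by $\operatorname{Re}\phi_p$ and $\operatorname{Im}\phi_p$. On finite real combinations $w=\sum a_p\phi_p$ and $\tilde w=\sum\tilde a_p\phi_p$ define the symplectic form
\[
\Omega_\sigma(w,\tilde w)=\sum_p(\ii\omega_p)^{1-2\sigma}a_p\overline{\tilde a_p}.
\]
The form $\Omega_1$ is $\Omega$, written in the variable $w$. The form $\Omega_0$ is unbounded, which is why it imposes no constraint in Theorem~\ref{thm:main}. For a fixed chamber, let $W_{\le N}$ be the sum of its planes $W_p$ with $p\le N$.

\begin{lemma}
\label{lem:sp}
Every element of $\Sp(W_{\le N})$, extended by the identity on all other modes, belongs to $\cG$.
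\end{lemma}

\begin{IEEEproof}
Take $n$ from Proposition~\ref{prop:nonres} with $N_0=N$. The elements of $\Sp(W_{\le N}\oplus W_n)$ whose extensions lie in $\cG$ together with their inverses form a closed subgroup. Its Lie algebra $\mathfrak g$ contains every $\tilde Y$ of Lemma~\ref{lem:average}. Indeed, these operators are infinitesimally symplectic, because $\omega_m^{1-2\sigma}Y_{mk}$ is skew-Hermitian by \eqref{eq:Y}.

Let $0<j\le N$. We have $B_{n,\pm j}\ne0$, and $\hat\mu(\omega_n\mp\omega_j)$ can be any complex number. For the pair $(n,j)$, the block $a_j\mapsto a_n$ of $\tilde Y$ is thus an arbitrary complex-linear map. For $(n,-j)$ it is an arbitrary antilinear map. By linearity, $\mathfrak g$ contains the Hamiltonian vector fields of all products $\xi\xi_1$, where $\xi$ is a linear form on $W_{\le N}$ and $\xi_1$ is a linear form on $W_n$.

Choose linear forms $\xi_1,\xi_2$ on $W_n$ with Poisson bracket $\{\xi_1,\xi_2\}=1$. Then $\{\xi\xi_1,\xi\xi_2\}=\xi^2$. Squares span the quadratic forms, so $\mathfrak g$ contains the Lie algebra of the connected group $\Sp(W_{\le N})$.
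\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}(i)]
Propagators are invertible and respect the chambers, and for $\sigma=1$ they preserve $\Omega$. By adding fixed motions at the beginning and the end, we may assume $l_0=l_1=l_*$. It then suffices to find an element of $\cG$ with the required property. The operators of Lemma~\ref{lem:sp} act on one chamber only, so we may treat the chambers one at a time.

Let $w_i$ and $w_i^{\rm f}$, $i=1,\dots,k$, be the states and targets in one chamber. Let $N$ be a large index and $\pi_N$ the orthogonal projection onto $W_{\le N}$. Define the skew-symmetric matrix
\[
D_{ij}=\Omega_\sigma(\pi_Nw_i,\pi_Nw_j)-\Omega_\sigma(\pi_{N-k}w_i^{\rm f},\pi_{N-k}w_j^{\rm f}).
\]
Then $\|D\|=o(\omega_N^{1-2\sigma})$ as $N\to\infty$. For $\sigma=0$ this follows by dominated convergence, since the coefficients are square summable. For $\sigma=1$ the untruncated terms agree by assumption, and the tails are $o(1/\omega_N)$.

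In the planes $W_{N-k+1},\dots,W_N$ choose bases $f_i,\tilde f_i$ with $\Omega_\sigma(f_i,\tilde f_i)=1$ and with norms $O(\omega_N^{\sigma-1/2})$. Put
\[
\varrho=\big(\|D\|+\omega_N^{1-2\sigma}/N\big)^{1/2},\qquad
d_i=\varrho f_i+\frac1{2\varrho}\sum_jD_{ji}\tilde f_j .
\]
Then $\Omega_\sigma(d_i,d_j)=D_{ij}$ and $\|d_i\|=O(\varrho\,\omega_N^{\sigma-1/2})\to0$. The families $(\pi_Nw_i)_i$ and $(\pi_{N-k}w_i^{\rm f}+d_i)_i$ thus have the same symplectic Gram matrix. The first is linearly independent for large $N$. The second is independent because of the terms $\varrho f_i$.

By Witt's extension theorem, some $L\in\Sp(W_{\le N})$ maps the first family to the second. Its extension by the identity lies in $\cG$ by Lemma~\ref{lem:sp}, and
\[
Lw_i-w_i^{\rm f}=(w_i-\pi_Nw_i)+d_i-(w_i^{\rm f}-\pi_{N-k}w_i^{\rm f})\longrightarrow0\qquad(N\to\infty).
\]
This proves the assertion.
\end{IEEEproof}

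\section{The Degenerate Cases and an Example}
\label{sec:deg}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}(ii)]
Let first $\sigma=0$, so that the solution is classical. In case (D3) the energy is conserved by \eqref{eq:power}, and the reachable set is bounded.

In the other two cases we show that $|e_2|$ is bounded on the chamber by a constant that does not depend on the motion. This suffices. Indeed, a bound on the essential oscillation of $e_2$ defines a proper closed set of states, and this set is invariant under the addition of equilibria.

In case (D1) the functions $e_1\pm Ze_2$ are constant along the characteristics $\dot z=\pm c$. They are continuous across a transmitting interface, and they have equal moduli at the ends of the chamber. As the motion is subsonic, every characteristic can be traced back to $t=0$ through finitely many reflections. Hence $|e_1\pm Ze_2|$ never exceed the larger of their initial maxima.

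In case (D2) the function $\psi=\sqrt Ze_2$ satisfies $\psi_{tt}=\psi_{yy}-V\psi=\psi_{yy}$. It vanishes at $y=0$ and at $y=T(l(t))$, and $|\frac{d}{dt}T(l(t))|<1$. Therefore $\psi=F(t+y)-F(t-y)$ with a continuous function $F$ such that
\[
F\big(t+T(l(t))\big)=F\big(t-T(l(t))\big).
\]
Every value of $F$ is thus attained on $[-T(l_0),T(l_0)]$, where $F$ is determined up to a constant by the initial state. This bounds $\psi$, and hence $e_2$.

Now let $\sigma=1$, and let $w$ be the solution of \eqref{eq:flat} that corresponds to $x_0$. Choose $\tilde w_0\in D(J)$ with $J\tilde w_0=(Mw)(0)$, and put $\tilde w(t)=\tilde w_0+\int_0^tw$. Integration of \eqref{eq:flat} gives $J\tilde w=Mw=M\partial_t\tilde w$. This holds first for classical $w$, and then for all $w$ because $J$ is closed. So $\tilde w$ is a classical solution for $\sigma=0$, and its initial value does not depend on the motion. Modulo equilibria, its final value is obtained from $x(\tau)$ by applying $J_{l_1}^{-1}$, which is bounded and has dense range on each chamber. Density for $\sigma=1$ would therefore imply density for $\sigma=0$.
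\end{IEEEproof}

The following example shows that Kato-stability says little about the evolution under a moving interface.

\begin{example}
\normalfont
Let $a<0<b$ and $\cQ^+=\cQ^-=\diag(\ee^z,\ee^{-z})$, which describes an exponential horn. Take $e_1(a)=e_1(b)=0$, a reflecting interface and $\sigma=0$. Assumptions (A1) and (A2) of \cite{KMMWb} hold. All frozen generators are skew-adjoint for the same inner product, so they form a Kato-stable family with constants $1$ and $0$. There are no equilibria, and since $Z=\ee^z$, neither chamber is degenerate. By Theorem~\ref{thm:main}, arbitrarily slow loops in an arbitrarily small neighbourhood of any $l_0\in(a,b)$ approximate every operator $L^-\oplus L^+$ strongly, where $L^\pm$ are bounded operators on the two chambers.

For $\cQ^\pm=I_2$ the frozen generators are Kato-stable with the same constants. In this case both chambers are degenerate, and the system is not approximately controllable.
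\end{example}

\section{Conclusions}

For diagonal $\cC^3$ energy densities and separated lossless boundary conditions, we have determined when the velocity of a reflecting or transmitting interface controls the system approximately, modulo equilibria. Either one of the obstructions (D1)--(D3) is present, or the propagators approximate every operator compatible with the chambers and, for $\sigma=1$, with the symplectic form. In particular, approximate controllability from one regular state already implies simultaneous approximate controllability.

The proof gives no estimate of the control time. It does not cover dissipative conditions, boundary conditions that couple the two ends, or systems of more than two conservation laws. It also remains open whether a feedback from the jump of the energy density to the interface velocity stabilizes the non-degenerate systems.

\end{document}
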